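# Average–case lower bounds for Newton interior–point iterations on a pentadiagonal complementarity problem

Claude

*Autonomous unpublished manuscript*

**Abstract** Andreani, Júdice, Martínez and Patrício tested their interior–point algorithm on a linear complementarity problem with a fixed pentadiagonal matrix and a random right-hand side. Their iteration counts increase with the dimension $n$, and we ask whether this can be avoided. Consider exact damped Newton steps from the vector of ones, with any stepsizes and any central parameters between zero and the mean complementarity product. With probability as close to one as desired, reducing the infeasibility by a factor $\varepsilon$ takes $\Omega(\min\{n^{2/3},\varepsilon^{-4/9}\})$ iterations if the natural merit function does not increase. It takes $\Omega(\min\{n,\varepsilon^{-2/3}\})$ iterations if each central parameter is below the corresponding product. Both results follow from a bound for polygonal paths with bounded products and with residuals parallel to the initial one. For such paths the order $n$ is attained. If the products may grow to order $n$, then $O(\sqrt n\log (n/\varepsilon))$ full Newton steps suffice from the same initial point.

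**Keywords** Complementarity problems · Interior–point algorithms · Average–case analysis · Lower bounds

## 1 Introduction

Given $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the Linear Complementarity Problem (LCP) asks for $z=(x,w)\ge0$ such that

$$H(z)=w-Mx-q=0,\qquad x_iw_i=0,\quad i=1,\dots,n. \tag{1}$$

Interior–point algorithms are popular for monotone LCPs, largely because their iteration counts depend very little on $n$ in practice [15]. The algorithm of Andreani, Júdice, Martínez and Patrício [2] monitors the natural merit function $\frac12\|F(z)\|^2$, where $F(z)=(H(z),x_1w_1,\dots,x_nw_n)$. By [2, Theorem 3], this function decreases along the whole Newton step if each central parameter is smaller than the corresponding product $x_iw_i$.

One of the test families of [2], taken from Murty [8, p. 380], is

$$M=\begin{bmatrix}6&-4&1&&\\-4&6&-4&\ddots&\\1&-4&\ddots&\ddots&1\\&\ddots&\ddots&6&-4\\&&1&-4&6\end{bmatrix},\qquad q_i=a_{i+1}-a_i, \tag{2}$$

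with random $a_i\in[0,30]$. The initial point is the vector of ones. Table 3 of [2] reports 32, 41, 53, 61, 67 and 72 iterations as $n$ goes from 500 to 5,000. On the nondegenerate triangular problems in Table 1 of [2], the count is 20 in every dimension. This difference is not discussed there. Is the growth due to the chosen stepsizes and central parameters, or does the random problem itself force it?

We show that asymptotically it is forced. Assume that the $a_i$ are independent and identically distributed, with finite positive variance. Consider any nonnegative polygonal path that starts at the vector of ones and keeps the residual $H$ parallel to its initial value, as exact Newton steps do. Suppose that the $s$-th power mean of the products $x_iw_i$ stays below $P$ along the path. We prove that, with probability at least $1-\delta$, every such path needs

$$c\,\delta\left(\frac{\min\{n,\varepsilon^{-2/3}\}}{P}\right)^{s/(s+1)}$$

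segments to reduce the residual by the factor $\varepsilon$. The natural merit function corresponds to $s=2$. The descent condition of [2] and the usual wide neighborhoods correspond to $s=\infty$. We also prove that the dependence on $n$ is optimal for $s=1$ and $s=\infty$.

The lower bounds for interior–point algorithms that we know of concern constructed instances. Todd and Ye [14] obtain order $n^{1/3}$ for long–step primal–dual algorithms. Deza, Terlaky and Zinchenko [5] obtain nearly $\sqrt n$ for path–following algorithms. Allamigeon, Benchimol, Gaubert and Joswig [1] obtain an exponential bound using very large coefficients, and we borrow from them the idea of counting the segments of an arbitrary polygonal path. Closest in mechanism is the example of Powell [10], where Karmarkar's algorithm creeps along a discretized circle; see also [13]. Mesh dependence of active–set methods for obstacle problems is studied in [9].

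Probabilistic studies have instead produced upper bounds [3] and heuristic predictions of very slow growth with $n$ [7]. We know of no earlier polynomial lower bound for interior–point iterations that holds with high probability on a random test family.

Section 2 relates Newton iterations to polygonal paths. Section 3 contains the deterministic estimates, and Section 4 the lower bound. Upper bounds are proved in Section 5, and conclusions follow in Section 6.

**Notation**

We assume $n\ge4$. The vector of ones is $e$, the componentwise product is $x\circ w$, and $\|\cdot\|$ is the Euclidean norm. For $1\le s\le\infty$ we write $|v|_s=n^{-1/s}\|v\|_s$, so that $|v|_1\le|v|_s$. If $s=\infty$, then $s/(s+1)$ means 1.

Vectors of $\mathbb R^n$ are extended by zero to $\mathbb Z$, and $\Delta v_i=v_{i-1}-2v_i+v_{i+1}$. We have $\sum u_i\Delta v_i=\sum v_i\Delta u_i$ if one of the sequences has finite support. Moreover,

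$$(Mx)_i=\Delta^2x_i\ \ (1\le i\le n),\qquad x^\top Mx=\|\Delta x\|^2,\qquad \|\Delta e\|=2,$$

and $(Me)_i=0$ for $3\le i\le n-2$. In particular, $M$ is positive definite.

We take the $a_i$ to be defined for all $i\in\mathbb Z$, and define a random walk by $y_0=0$ and $y_i-y_{i-1}=a_i-\mathbb Ea_i$. Thus $q_i=\Delta y_i$ for $1\le i\le n$.

The letters $c$ and $C$ denote positive constants that may change from line to line. They are absolute in Section 3. Elsewhere they may depend on the law of $a_1$.

## 2 Newton iterations and bounded paths

Let $z^0=(e,e)$. A *path* with $K$ segments is a sequence $z^0,\dots,z^K\ge0$, together with numbers $\nu_0=1,\nu_1,\dots,\nu_K$, such that

$$H(z^k)=\nu_kH(z^0).$$

It *reduces the infeasibility by the factor* $\varepsilon$ if $\nu_K\le\varepsilon$. It is *$(s,P)$–bounded* if $|x\circ w|_s\le P$ at every point of every segment $[z^{k-1},z^k]$.

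The exact Newton interior–point direction $d^k=(d_x^k,d_w^k)$ solves

$$d_w^k-Md_x^k=-H(z^k),\qquad x_i^kw_i^k+x_i^k(d^k_w)_i+w_i^k(d^k_x)_i=\mu_{k,i}. \tag{3}$$

We allow all central parameters and stepsizes such that

$$0\le\mu_{k,i}\le\frac{(x^k)^\top w^k}{n},\qquad 0\le\alpha_k\le1,\qquad z^{k+1}=z^k+\alpha_kd^k>0. \tag{4}$$

They may be chosen with full knowledge of the data. Given $\Gamma\ge1$, we consider three conditions, each required for all $k$:

- **(C1)** $(x^k)^\top w^k\le\Gamma n$;
- **(C2)** $\|F(z^k)\|\le\Gamma\|F(z^0)\|$;
- **(C3)** $\mu_{k,i}\le\Gamma\min\{1,x_i^kw_i^k\}$ for all $i$.

**Lemma 1** *The iterates (3)–(4) form a path. It is $(1,\Gamma)$–bounded under (C1), $(2,\Gamma\|F(z^0)\|/\sqrt n)$–bounded under (C2), and $(\infty,\Gamma^2)$–bounded under (C3).*

*Proof* We may take $\nu_{k+1}=(1-\alpha_k)\nu_k$. Let $p^k=x^k\circ w^k$ and $\mu_k=(\mu_{k,i})_i$. By (3),

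$$u^k:=x^k\circ w^{k+1}+w^k\circ x^{k+1}=(2-\alpha_k)p^k+\alpha_k\mu_k .$$

Hence $|u^k|_s\le2|p^k|_s$ by (4). The products on the segment $[z^k,z^{k+1}]$ are $(1-t)^2p^k+t(1-t)u^k+t^2p^{k+1}$. So a bound $|p^k|_s\le P$ at all iterates extends to all segments. This settles (C1) and (C2).

Since $4p_i^kp_i^{k+1}\le(u_i^k)^2$, we also have

$$p_i^{k+1}\le\max\{p_i^k,\ \mu_{k,i}^2/p_i^k\}. \tag{5}$$

Under (C3), induction gives $p_i^k\le\Gamma^2$. □

**Remarks**

1. The nonmonotone line search of [2] gives $\|F(z^k)\|\le\|F(z^0)\|+\gamma$ for a constant $\gamma$, which implies (C2). That algorithm also has parameters that limit the Euclidean length of a step. We do not use these limits, so our bounds persist when they are removed.
2. The descent condition $\mu_{k,i}<x_i^kw_i^k$ of [2, Theorem 3] keeps all products at most 1, by (5). Hence it implies (C3) with $\Gamma=1$.
3. Condition (C3) also holds if (C1) holds and the iterates lie in the wide neighborhood $x_iw_i\ge x^\top w/(\Gamma n)$.

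## 3 Contact points of the loaded problem

We say that $z=(x,w)\ge0$ *has load* $\beta$ if

$$w=Mx+q+\beta(e-Me). \tag{6}$$

If $z\geq 0$ and $H(z)=\nu H(z^0)$ with $0<\nu<1$, then $z/(1-\nu)$ has load $\nu/(1-\nu)$.

One may think of $x$ as the gap between a beam and a rough obstacle, of $w$ as the contact force, and of $\beta$ as a uniform load. We show that, where the obstacle has a certain shape, unloading makes a contact point slide a long way, while one segment of a bounded path moves it only a short way.

For $0<\beta\le1$, let $(\bar x,\bar w)$ be the solution of the LCP with data $(M,q+\beta e)$. If $z$ has load $\beta$, then

$$x^\top w\ge(x-\bar x)^\top(w-\bar w)\ge\|\Delta(x-\bar x)\|^2-2\|\Delta(x-\bar x)\|.$$

Therefore

$$\|\Delta(x-\bar x)\|^2\le2x^\top w+4. \tag{7}$$

A *span* is an integer interval $[i_1,i_2]$ of length $L=i_2-i_1\ge2$ such that $\bar x$ vanishes at its ends and is positive inside. The next lemma bounds its length. Estimates of this kind are used for the distance between knots in convex regression [6].

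**Lemma 2** *For every span and every $y_*\in\mathbb R$, we have $\beta L^2\le C\max_{i_1\le i\le i_2}|y_i-y_*|$.*

*Proof* Let $\psi_i=(i-i_1)(i-i_1+1)(i_2-i)(i_2-i+1)$ on the span and $\psi_i=0$ elsewhere. The polynomial formula remains valid at $i_1-1$ and $i_2+1$. Hence $\Delta^2\psi_i=24$ for $i_1<i<i_2$. Outside the span, $\Delta^2\psi_i\ge0$. Thus $\sum\bar x_i\Delta^2\psi_i\ge0$. Since $\bar w$ vanishes on the support of $\psi$,

$$0=\psi^\top\bar w\ge\sum(y_i-y_*)\Delta\psi_i+\beta\sum\psi_i .$$

Here $\sum\psi_i\ge\sum_{j=0}^Lj^2(L-j)^2\ge L^5/32$. The sequence $\Delta\psi$ is supported on the span and is bounded by $CL^2$. The result follows. □

We now describe the required shape. Let

$$U(t)=t^3(5-t)^3(t-1)^2(t-2)^2(t-4)^2\quad\text{on }[0,5],$$

and $U=0$ elsewhere. Then $U\geq0$ and $U''$ is Lipschitz. Let $\Theta$ be the convex function that equals $t^2/2$ outside $[0,5]$ and interpolates $t^2/2$ linearly between the nodes $0,1,2,4,5$. The function

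$$Y(t)=\Theta(t)-t^2/2-U''(t)$$

is continuous and vanishes outside $]0,5[$.

Fix integers $\ell\ge1$ and $b$ such that the *window* $J=\{b,\dots,b+5\ell\}$ lies in $[3,n-2]$. Put $t_i=(i-b)/\ell$ and $X_i=\ell^{5/2}U(t_i)$. For $0<\eta\le1/2$, the window is *$\eta$–good* if $\ell\ge1/\eta$ and

$$|y_i-y_b-\sqrt\ell\,Y(t_i)|\le\eta\sqrt\ell\,(1+t_i^2)\quad\text{for all }i\in\mathbb Z. \tag{8}$$

We consider loads $\beta=\lambda\ell^{-3/2}$ in the interval $B_\eta=[(1-\eta)\ell^{-3/2},\ell^{-3/2}]$, and define

$$E_i=\Delta X_i+y_i-y_b+\sqrt\ell\,\big(\lambda t_i^2/2-\Theta(t_i)\big).$$

We have $|\Delta X_i-\sqrt\ell\,U''(t_i)|\le C/\sqrt\ell$. So, for an $\eta$–good window and $\beta\in B_\eta$,

$$|E_i|\le C\eta\sqrt\ell\,(1+t_i^2). \tag{9}$$

**Lemma 3** *There is $\eta_1>0$ with the following property. If $\eta\le\eta_1$, the window is $\eta$–good and $\beta\in B_\eta$, then*

$$\sum_{i\in J}(\Delta\bar x_i-\Delta X_i)^2\le C\eta^2\ell^2 .$$

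*Proof* Let $i_1$ be the largest zero of $\bar x$ with $i_1\le b-1$, and $i_2$ the smallest with $i_2\ge b+5\ell+1$. Suppose that a span of length $\Lambda\ell$ contains $b-1$ or $b+5\ell+1$. Lemma 2 and (8) give

$$\Lambda^2\le C\big(\max|Y|+\eta(1+(6+\Lambda)^2)\big).$$

For small $\eta_1$ this implies $\Lambda\le C$. Hence $i_2-i_1\le C\ell$.

Let $W$ be the second difference of the sequence $\sqrt\ell\,\Theta(t_i)$. Then $W\ge0$, and $W_i=0$ whenever $X_i>0$. On $[1,n]$ we have

$$\bar w-W=\Delta\big(\Delta(\bar x-X)+E\big).$$

Let $v=\bar x-X$ on $[i_1,i_2]$ and $v=0$ elsewhere. By complementarity,

$$0\ge\sum v_i(\bar w_i-W_i)=\sum_{i=i_1}^{i_2}\Delta v_i\,\big(\Delta(\bar x-X)_i+E_i\big).$$

For $i_1<i<i_2$ we have $\Delta v_i=\Delta(\bar x-X)_i$. At the left end,

$$0\le\Delta v_{i_1}=\bar x_{i_1+1}\le\bar x_{i_1+1}+\bar x_{i_1-1}=\Delta(\bar x-X)_{i_1},$$

and similarly at the right end. Thus $\|\Delta v\|^2\le-\sum E_i\Delta v_i$. By (9), $\|\Delta v\|^2\le\sum_{i=i_1}^{i_2}E_i^2\le C\eta^2\ell^2$. □

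Let $(\tau_1,\tau_2,\tau_3)=(1,2,4)$. Fix $\omega\in\,]0,1/4]$ such that $U''\ge2$ on each interval $[\tau_j-\omega,\tau_j+\omega]$, and put

$$I_j=\{i:|t_i-\tau_j|\le\omega\},\qquad I=\{i:1-\omega\le t_i\le4+\omega\}.$$

The *contact point* $m_j$ of $z$ is the smallest minimizer of $x_i$ over $I_j$.

**Lemma 4** *There is $\eta_2\in\,]0,\omega/2]$ with the following property. Suppose that the window is $\eta_2$–good, that $z$ has a load in $B_{\eta_2}$, and that*

$$\sum_{i\in J}\big[(\Delta x_i-\Delta X_i)^2+x_iw_i\big]\le\eta_2\ell^2. \tag{10}$$

*Then, for $j=1,2,3$:*

(a) *$\sqrt\ell\le\Delta x_i\le C\sqrt\ell$ on $I_j$;*

(b) *$\sum_{I_j}w_i\ge\frac12\ell^{-1/2}$ and $\sum_Iw_i\le5\ell^{-1/2}$;*

(c) *$|t_{m_j}-\tau_j|\le\omega/2$, and $x_i\ge c\,\ell^{5/2}$ on $I\setminus(I_1\cup I_2\cup I_3)$.*

*Proof* Take $C=1+\max U''$, and let $c$ be half the minimum of $U$ on $[1+\omega,2-\omega]\cup[2+\omega,4-\omega]$. If the lemma fails, there is a sequence of counterexamples with $\eta_2\to0$, and hence $\ell\to\infty$.

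Let $\theta$ be the piecewise linear function on $[0,5]$ with nodal values

$$\theta(t_i)=\frac{\Delta x_i+y_i-y_b}{\sqrt\ell}+\frac{\lambda t_i^2}{2}=\Theta(t_i)+\frac{\Delta(x-X)_i+E_i}{\sqrt\ell}.$$

By (6), its slope increases by $\sqrt\ell\,w_i\ge0$ at each interior node $t_i$, so $\theta$ is convex. By (9) and (10), $\theta\to\Theta$ in $L^2(0,5)$. We pass to a subsequence that converges almost everywhere. By convexity, the convergence is uniform on compact subsets of $]0,5[$, and the one–sided derivatives converge wherever $\Theta$ is differentiable [11, Theorems 10.8 and 24.5].

Uniform convergence gives $\Delta(x-X)_i=o(\sqrt\ell)$ uniformly on $I$, so (a) eventually holds. The slope of $\Theta$ jumps by $1$, $3/2$ and $3/2$ at $\tau_1,\tau_2,\tau_3$, so (b) eventually holds.

Summing twice, we obtain affine functions $A$, one for each member of the sequence, such that

$$\ell^{-5/2}x_i=U(t_i)+A(t_i)+o(1)\quad\text{uniformly on }I .$$

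Since $x\ge0$, both $A(1)$ and $A(4)$ are at least $-o(1)$. By (b) and (10), $x_{m_2}\le2\eta_2\ell^{5/2}$. Hence $A\le o(1)$ at some point of $[2-\omega,2+\omega]$. These facts force $A\to0$. Thus $\ell^{-5/2}x_i-U(t_i)\to0$ uniformly on $I$, and (c) eventually holds. This is a contradiction. □

We call $z$ *regular* in the window if it satisfies the hypotheses of Lemma 4. In this case $m_j\pm1\in I_j$. So the two numbers $x_{m_j\pm1}-x_{m_j}$ are nonnegative, and their sum is $\Delta x_{m_j}$. For $i\in I_j$ and $d=|i-m_j|$, it follows from (a) that

$$x_i\ge x_{m_j}+\tfrac12\sqrt\ell\,d(d-1),\qquad|x_{i\pm1}-x_i|\le C\sqrt\ell\,(d+1). \tag{11}$$

The next lemma limits the motion of the contact points along one segment.

**Lemma 5** *Let $z$ and $z'$ be regular, with contact points $m_j$ and $m_j'$. Let $Q$ be the $\|\cdot\|_s$ norm of the restriction of $(x+x')\circ(w+w')$ to $J$. Then*

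$$|m_j-m_j'|\le C\big(1+Q^{s/(s+1)}\big).$$

*Proof* Let $u=x+x'$ attain its minimum over $I_j$ at $i_*$, and write $u_{i_*}=\sqrt\ell\,\xi^2$ with $\xi\geq0$. Applying (11) to $x$ and $x'$ at $i_*$ gives $|m_j-m_j'|\le2+3\xi$. So we may assume $\xi\ge1$.

For $i\in I_j$ and $d=|i-i_*|$, property (a) yields

$$u_i\ge\sqrt\ell\,(\xi^2+d(d-1))\ge\tfrac12\sqrt\ell\,(\xi^2+d^2).$$

The sequence $f_k=1/(\xi^2+k^2)$, $k\in\mathbb Z$, has $\|f\|_\infty=\xi^{-2}$ and $\|f\|_1\le5/\xi$. Hence $\|f\|_{s'}\le5\xi^{-1-1/s}$, where $1/s+1/s'=1$. By (b) and Hölder's inequality,

$$\tfrac12\ell^{-1/2}\le\sum_{I_j}\frac{u_iw_i}{u_i}\le10\,\ell^{-1/2}Q\,\xi^{-1-1/s}.$$

Thus $\xi\le(20Q)^{s/(s+1)}$. □

In the opposite direction, a change of load must move a contact point. The reason is that $\tau_2-\tau_1\neq\tau_3-\tau_2$.

**Lemma 6** *Let $z$ and $z'$ be regular, with loads $\lambda\ell^{-3/2}$ and $\lambda'\ell^{-3/2}$. Let $D=\max_j|m_j-m_j'|$ and $g=\sum_J(x_iw_i+x_i'w_i')$. Then*

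$$|\lambda-\lambda'|\,\ell\le C(1+D+\sqrt g).$$

*Proof* Put $L_1=m_2-m_1$ and $L_2=m_3-m_2$. By (c), $L_1/\ell\in[3/4,5/4]$ and $L_2/\ell\in[7/4,9/4]$. Define the continuously differentiable function

$$\phi(t)=\begin{cases}(t-m_2)(t-m_1)^2/L_1^2,&m_1\le t\le m_2,\\(t-m_2)(m_3-t)^2/L_2^2,&m_2\le t\le m_3,\\0,&\text{otherwise},\end{cases}$$

and let $\phi_i=\phi(i)$. From $\sum_{k=0}^Lk(L-k)^2=L^2(L^2-1)/12$ we obtain

$$\sum\phi_i=(L_2^2-L_1^2)/12\ge\ell^2/8 .$$

Subtracting the equations (6) for $z$ and $z'$ gives

$$(\lambda-\lambda')\ell^{-3/2}\sum\phi_i=\phi^\top(w-w')-\sum(x_i-x_i')\Delta^2\phi_i .$$

It is therefore enough to prove

$$|\phi^\top w'|+\Big|\sum x_i'\Delta^2\phi_i\Big|\le C\ell^{-1/2}(1+D+\sqrt g), \tag{12}$$

since the same argument applies with $z$ in place of $z'$.

Let $d_i=\max\{0,\min_j|i-m_j'|-1\}$. Then $|\phi_i|\le\min_j|i-m_j|\le1+D+d_i$. By (11) and (c), $x_i'\ge c\sqrt\ell\,d_i^2$ on $I$. Using (b) and the Cauchy–Schwarz inequality, we find

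$$|\phi^\top w'|\le(1+D)\sum_Iw_i'+\Big(\sum_Iw_i'\Big)^{1/2}\Big(\frac{Cg}{\sqrt\ell}\Big)^{1/2}\le C\ell^{-1/2}(1+D+\sqrt g).$$

Next, $\Delta^2\phi_i=0$ unless $|i-m_j|\le1$ for some $j$. Since $|\phi''|\le C/\ell$, we have $|\Delta^2\phi_i|\le C/\ell$. The sum of the three values of $\Delta^2\phi$ around $m_j$ telescopes to the jump of $\phi'''$ at $m_j$, which is $O(\ell^{-2})$. So these three indices contribute at most

$$C\ell^{-2}x'_{m_j}+C\ell^{-1}\max_\pm|x'_{m_j\pm1}-x'_{m_j}|$$

to the sum in (12). By (11), the second term is at most $C\ell^{-1/2}(1+D)$. By (b), $x'_{m_j'}\le2\sqrt\ell\,g$, and then (11) gives $x'_{m_j}\le C\sqrt\ell\,(g+(1+D)^2)$. Since $g\le2\ell^2$ and $D\le\ell$, inequality (12) follows. □

## 4 The lower bound

For $\ell\ge2$, consider the disjoint windows with $b=6\ell r$, where $r=1,\dots,N$ and $N=\lfloor n/(6\ell)\rfloor-1$. We first show that a fixed proportion of them are good.

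**Lemma 7** *For each $\eta\in\,]0,1/2]$ there are $\ell_0$, $C_1$ and $c_1\in\,]0,1]$ such that, for $\ell\ge\ell_0$, at least $c_1n/\ell$ of these windows are $\eta$–good with probability at least $1-C_1\ell/n$.*

*Proof* Constants in this proof may depend on $\eta$. Taking $C_1\ge24$, we may assume $n\ge24\ell$, so that $N\ge n/(12\ell)$.

Kolmogorov's maximal inequality, applied to the ranges $k\ell\le i\le(k+1)\ell$, shows that for $T\ge1$

$$\Pr\Big\{|y_i|>\tfrac\eta2\sqrt\ell\,(T+i/\ell)^2\text{ for some }i\ge0\Big\}\le C\sum_{k\ge0}\frac{k+1}{(T+k)^4}\le\frac C{T^2}.$$

Fix an integer $T\ge5$ for which this is at most $1/2$. Condition (8) follows from the event

$$|y_i-y_b-\sqrt\ell\,Y(t_i)|\le\tfrac\eta2\sqrt\ell\quad\text{for }|t_i|\le T,$$

together with the two events

$$|y_{b\pm(T\ell+i)}-y_{b\pm T\ell}|\le\tfrac\eta2\sqrt\ell\,(T+i/\ell)^2\quad\text{for all }i\ge0 .$$

The three events are independent, and each of the last two has probability at least $1/2$. By Donsker's theorem [4], the rescaled walk on $[-T,T]$ converges in law to a nondegenerate two–sided Brownian motion. This motion lies with positive probability in any uniform neighborhood of a continuous function vanishing at 0. Hence (8) has probability at least some $\pi_0>0$ for all large $\ell$.

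Let $G_r$ be the event (8) for the $r$-th window. For an integer $R\ge6$, let $G_r^R\supset G_r$ be the same condition restricted to $|t_i|\le R$. Kolmogorov's inequality gives

$$\Pr(G_r^R\setminus G_r)\le C\sum_{k\ge R}(k+1)k^{-4}\le CR^{-2}.$$

If $|r-r'|\ge2$ and $R=3|r-r'|$, then $G_r^R$ and $G_{r'}^R$ are independent. So the indicators of $G_r$ and $G_{r'}$ have covariance at most $C|r-r'|^{-2}$. The number of good windows therefore has mean at least $\pi_0N$ and variance at most $CN$. Chebyshev's inequality completes the proof. □

We now fix $\eta\le\min\{\eta_1,\eta_2\}$ so small that the bound in Lemma 3 is at most $\eta_2\ell^2/4$. The constants $\ell_0,C_1,c_1$ refer to this value.

**Lemma 8** *There is $c_2>0$ with the following property. Suppose that at least $c_1n/\ell$ of the windows are $\eta$–good. Let $z^0,\dots,z^K$ be any points with loads in $B_\eta$, the first and last loads being the two ends of $B_\eta$. If $1\le s\le\infty$, $P\ge1$ and*

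$$\big|(x^{k-1}+x^k)\circ(w^{k-1}+w^k)\big|_s\le P,\qquad k=1,\dots,K, \tag{13}$$

*then $K>c_2(\ell/P)^{s/(s+1)}$.*

*Proof* Suppose that $K\le c_2(\ell/P)^{s/(s+1)}$, with $c_2\le1$. Since $K\ge1$, we have $\ell/P\ge1$, and so $KP\le c_2\ell$.

Let $\bar x^k$ be the solution $\bar x$ for the load of $z^k$. For each good window $J$, let $Q_{k,J}$ be the number $Q$ of Lemma 5 for the pair $z^{k-1},z^k$. Define

$$A_J=\sum_{k=0}^K\sum_{i\in J}\Big[2\big(\Delta(x^k-\bar x^k)_i\big)^2+x_i^kw_i^k\Big],\qquad V_J=\sum_{k=1}^KQ_{k,J}^{s/(s+1)}.$$

By (13), $(x^k)^\top w^k\le nP$ for every $k$. Then (7) gives $\sum_JA_J\le26KnP$. So the average of $A_J$ over the good windows is at most $CKP\ell\le Cc_2\ell^2$.

For $s<\infty$ we have $\sum_JQ_{k,J}^s\le nP^s$. By Jensen's inequality, the average of $Q_{k,J}^{s/(s+1)}$ is at most

$$(P^s\ell/c_1)^{1/(s+1)}\le c_1^{-1}\ell\,(P/\ell)^{s/(s+1)}.$$

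The last bound also holds for $s=\infty$, because then $Q_{k,J}\le P$. So the average of $V_J$ is at most $Cc_2\ell$.

By Markov's inequality, some good window satisfies both

$$A_J\le Cc_2\ell^2\quad\text{and}\quad V_J\le Cc_2\ell .$$

If $c_2$ is small, then $A_J\le\eta_2\ell^2/2$. By Lemma 3 and the choice of $\eta$, every $z^k$ then satisfies (10) and is regular in this window. By Lemma 5, each contact point moves by at most $C(K+V_J)$ in total. Lemma 6, applied to $z^0$ and $z^K$, yields

$$\eta\ell\le C\big(1+K+V_J+\sqrt{A_J}\big)\le C\sqrt{c_2}\,\ell .$$

Here $C$ does not depend on $c_2$, so this is impossible for small $c_2$. □

**Theorem 1** *Consider the LCP (1)–(2), where the $a_i$ are independent and identically distributed with finite positive variance. There is $c>0$, depending only on their law, such that for all $n\geq4$ and $\delta\in\,]0,1[$ the following holds with probability at least $1-\delta$. For all $s\in[1,\infty]$, $P\ge1$ and $\varepsilon\in\,]0,1[$, every $(s,P)$–bounded path that reduces the infeasibility by the factor $\varepsilon$ has*

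$$K\ge c\,\delta\left(\frac{\min\{n,\varepsilon^{-2/3}\}}{P}\right)^{s/(s+1)} \tag{14}$$

*segments.*

*Proof* Apply Lemma 7 to all powers of two $\ell$ with $\ell_0\le\ell\le\delta n/(2C_1)$. The failure probabilities sum to at most $\delta$. Assume that no failure occurs, and let

$$\Lambda=\min\{\delta n/(2C_1),\,(4\varepsilon)^{-2/3}\}\ge c\,\delta\min\{n,\varepsilon^{-2/3}\}.$$

If $\Lambda<2\ell_0$, then (14) follows from $K\ge1$, after decreasing $c$. Otherwise choose a power of two $\ell\in\,]\Lambda/2,\Lambda]$.

Interpolate $\nu$ linearly on each segment. It moves continuously from 1 to a value at most $\frac14\ell^{-3/2}$. Consider the first time at which $\nu/(1-\nu)$ equals the lower end of $B_\eta$, and the last earlier time at which it equals the upper end. Between these times the path has at most $K$ segments, and $\nu/(1-\nu)$ stays in $B_\eta$.

Divide each vertex of this portion by its value of $1-\nu$, which is at least $1/2$. The resulting points have loads as in Lemma 8. Before the division, the vector in (13) is four times the vector of products at the midpoint of a segment. After the division, (13) therefore holds with $16P$ in place of $P$. Lemma 8 gives $K>c_2(\ell/(16P))^{s/(s+1)}$, which implies (14). □

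**Corollary 1** *Under the same assumption on the $a_i$, for all $\delta\in\,]0,1[$ and $\Gamma\ge1$ there is $c>0$, independent of $n$, such that the following holds with probability at least $1-\delta$. For every $\varepsilon\in\,]0,1[$, every iteration (3)–(4) started at $(e,e)$ needs at least*

$$\begin{array}{ll}c\min\{n^{1/2},\varepsilon^{-1/3}\}&\text{steps under (C1)},\\[2pt] c\min\{n^{2/3},\varepsilon^{-4/9}\}&\text{steps under (C2)},\\[2pt] c\min\{n,\varepsilon^{-2/3}\}&\text{steps under (C3)}\end{array}$$

*to reduce the infeasibility by the factor $\varepsilon$.*

*Proof* We have $\mathbb E\|F(z^0)\|^2\le Cn$. Hence $\|F(z^0)\|^2\le2Cn/\delta$ with probability at least $1-\delta/2$. Now combine Lemma 1 with Theorem 1, applied with $\delta/2$. □

**Remarks**

1. Under (C3), the relative infeasibility after $k$ steps is at least a constant times $k^{-3/2}$, until $k$ reaches a constant times $n$. During this phase the convergence is sublinear.
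2. Theorem 1 does not use the second equation in (3). It also covers corrected directions, provided that the path is bounded and its residuals remain parallel to $H(z^0)$.

## 5 Upper bounds

Let $r=H(z^0)=e-Me-q$. For $\nu\in[0,1]$ and $\mu>0$, the system

$$H(z)=\nu r,\qquad x\circ w=\mu e \tag{15}$$

has a unique positive solution $z(\nu,\mu)$. Its first component minimizes $\frac12x^\top Mx+(q+\nu r)^\top x-\mu\sum\log x_i$. Note that $z(1,1)=z^0$.

A *full Newton step* is an undamped Newton step for a system (15), as in Roos [12]. Unlike (3), it may aim at a nonzero residual. For positive points we use the distance

$$\operatorname{dist}(z,z')=\max\{\|\log x-\log x'\|,\ \|\log w-\log w'\|\}.$$

The next lemma is standard, and we include its proof for completeness.

**Lemma 9** *Let $z'=z(\nu,\mu')$.*

(i) *If $z>0$ and $\operatorname{dist}(z,z')\le1/10$, the full Newton step from $z$ towards $z'$ gives $z^+>0$ with $\operatorname{dist}(z^+,z')\le1/50$.*

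(ii) *If $z=z(\nu,\mu)$ and $|\log(\mu'/\mu)|\le1/(40\sqrt n)$, then $\operatorname{dist}(z,z')\le1/20$.*

*Proof* (i) With componentwise quotients, put $u=x^+/x'-e$, $v=w^+/w'-e$, $f=x/x'-e$ and $g=w/w'-e$. Then $\|f\|,\|g\|\le0.11$. The Newton equations give $w^+-w'=M(x^+-x')$, so $u^\top v\ge0$. They also give

$$u+v=f\circ g-g\circ u-f\circ v .$$

For $R=\max\{\|u\|,\|v\|\}$ we obtain $R\le\|u+v\|\le0.0121+0.22R$. Hence $R\le0.016$, which proves (i).

(ii) Let $\sigma=\frac12\log(\mu'/\mu)$. We may write $\log(x_i'/x_i)=\sigma+u_i$ and $\log(w_i'/w_i)=\sigma-u_i$. The inequality $(x-x')^\top(w-w')\ge0$ becomes $\sum\cosh u_i\le n\cosh\sigma$. Thus $\|u\|^2\le2n\sigma^2$, and the distance is at most $(1+\sqrt2)/80$. □

**Lemma 10** *For each $\delta\in\,]0,1[$ there is $C$ such that, for $n\ge C$, the following holds with probability at least $1-\delta$. For all $\mu\in[1,n]$ and $\kappa>0$, the interval $[0,1]$ can be divided into at most*

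$$C\Big(\log n+\frac{n+\sqrt{n\mu}\,\log n}{\sqrt\kappa}\Big)$$

*intervals $[\nu',\nu]$ such that, for each of them, $z=z(\nu,\mu)$ and $z'=z(\nu',\mu)$ satisfy*

$$\mu\sum_i\frac{(x_i-x_i')^2}{x_ix_i'}\le\kappa. \tag{16}$$

*Proof* Constants in this proof may depend on $\delta$. Fix $\mu$ and let $h(\nu)=r^\top x(\nu,\mu)$. Computing $(x-x')^\top(w-w')$ from each of the equations (15), we find

$$\mu\sum_i\frac{(x_i-x_i')^2}{x_ix_i'}+\|\Delta(x-x')\|^2=(\nu-\nu')\big(h(\nu')-h(\nu)\big).$$

Hence $h$ is nonincreasing. It is also continuous, because $M$ is positive definite. Call the right-hand side the *weight* of $[\nu',\nu]$.

An interval of weight $R$ can be divided into at most $2+2\sqrt{R/\kappa}$ intervals of weight at most $\kappa$. To see this, let $m=1+\lfloor\sqrt{R/\kappa}\rfloor$. Cut the interval into $m$ parts of equal length, and also into $m$ parts with equal variation of $h$. It remains to cover $[0,1]$ by a few intervals of controlled weight.

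By Kolmogorov's inequality, there is $A$ such that $\max_{|i|\le2n}|y_i|\le A\sqrt n$ with probability at least $1-\delta/2$. Put

$$\nu_j=4^{-j},\qquad L_j=2^j\lceil\sqrt{8A}\,n^{1/4}\rceil,\qquad j=0,\dots,j_*,$$

where $j_*$ is the largest index with $L_{j_*}\le n$. Then $j_*\le C\log n$ and $\nu_{j_*}\le Cn^{-3/2}$. For $L=L_j$, define

$$\tilde y_i=\sum_{|k|<L}\frac{L-|k|}{L^2}\,y_{i+k},\qquad S_j^2=\sum_{i=0}^{n+1}(y_i-\tilde y_i)^2 .$$

Since $\mathbb ES_j^2\le CnL_j$, we have $\sum_jS_j\le Cn$ with probability at least $1-\delta/2$. Assume that both events occur.

For $1\le i\le n$ we have $|\Delta\tilde y_i|=|y_{i-L}-2y_i+y_{i+L}|/L^2\le\nu_j/2$. Therefore

$$|q^\top v|\le S\|\Delta v\|+\tfrac\nu2\,e^\top v\qquad\text{for all }v\ge0, \tag{17}$$

with $(\nu,S)=(\nu_j,S_j)$. Since $q^\top v=\sum y_i\Delta v_i$, inequality (17) also holds with $\nu=0$ and some $S\le Cn$.

For $x=x(\nu,\mu)$, the equation $x^\top w=n\mu$ reads

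$$\|\Delta x\|^2+(1-\nu)q^\top x+\nu e^\top x-\nu e^\top Mx=n\mu .$$

Together with (17) and $|e^\top Mx|\le2\|\Delta x\|$, this gives

$$\|\Delta x\|^2+\nu e^\top x\le2n\mu+(S+2)^2 .$$

It follows that $\nu_j|h(\nu_j)|\le C(n\mu+S_j^2)$. For $\nu=0$ we get $\|\Delta x\|\le Cn$. Since $x_i\le n^{3/2}\|\Delta x\|$, this yields $|h(0)|\le Cn^{7/2}$.

Thus $[\nu_{j+1},\nu_j]$ has weight at most $C(n\mu+S_j^2+S_{j+1}^2)$, and $[0,\nu_{j_*}]$ has weight at most $Cn^2$. Subdividing these intervals and adding the counts proves the lemma. □

**Theorem 2** *Let the $a_i$ be as in Theorem 1. For each $\delta\in\,]0,1[$ there is $C$ such that, for $n\ge C$, both of the following hold with probability at least $1-\delta$.*

1. *For all $P\in[1,n]$ and $\varepsilon\in\,]0,1[$, there is an $(\infty,2P)$–bounded path of at most*
$$C\big(n/\sqrt P+\sqrt n\log(n/\varepsilon)\big)$$
*full Newton steps whose last point satisfies $H(z)=0$ and $x_iw_i\le2\varepsilon$ for all $i$.*
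2. *There is a $(1,2)$–bounded path with at most $C\sqrt n$ segments that ends at the solution of the LCP.*

*Proof* For the first statement, we move the target $z(\nu,\mu)$ in three stages. We raise $\mu$ from 1 to $P$ with $\nu=1$, then lower $\nu$ to 0 with $\mu=P$, and finally lower $\mu$ to $\varepsilon$. We use Lemma 9(ii) in the first and third stages, and Lemma 10 with $\kappa=P/400$ in the second. Since $(\log t)^2\le(t-1)^2/t$, consecutive targets are at distance at most $1/20$. Their number obeys the stated bound.

We take one full Newton step for each target. By Lemma 9(i) and induction, each step starts within $1/10$ of its target and ends within $1/50$ of it. Along the step, all products are at most $\exp(1/5)\mu\le2\mu$.

For the second statement, we use Lemma 10 with $\mu=1$ and $\kappa=n$, and join the points $z(\nu,1)$ by segments. At the point with parameter $t$ on such a segment, the sum of the products is

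$$n+t(1-t)\sum_i\frac{(x_i-x_i')^2}{x_ix_i'}\le\frac{5n}4 .$$

Finally we join $z(0,1)$ to the solution. On this segment $x^\top w=x^\top Mx+q^\top x$ is convex, and hence at most $n$. □

## 6 Conclusions

We studied the random pentadiagonal LCP of [2] with the initial point $(e,e)$. With probability as close to one as desired, the least number of segments needed to reach feasibility has order $n$ for $(\infty,2)$–bounded paths, and order $\sqrt n$ for $(1,2)$–bounded paths.

The exact Newton iteration (3)–(4) needs at least order $n^{2/3}$ steps to reduce the infeasibility by the factor $n^{-3/2}$, as long as it keeps the natural merit function within a constant factor of its initial value. No choice of stepsizes or central parameters in (4) avoids this. By contrast, $O(\sqrt n\log n)$ full Newton steps reach feasibility from the same point if the products are first raised to order $n$.

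The lower bounds are asymptotic. Their constants involve the probability that a Brownian path follows a prescribed shape, and are far too small to predict the counts in Table 3 of [2]. The bounds do not cover projected–gradient steps, inexact directions or separate stepsizes for $x$ and $w$, because these can change the direction of the residual. We have not determined whether the exponent $s/(s+1)$ is optimal for $1<s<\infty$.
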